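# On the Participation Threshold When Two Traders Decide a Market's Outcome: A Short Proof

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A prediction market pays its traders for foreseeing an event. If the traders help to decide the event, it also pays them for bringing about whatever they have bet on. An engineer who trades on her own team's release date has both motives, and an observer would like to know which of them the price reflects.

Outcome manipulation has been studied in corporate markets [Ottaviani and Sørensen 2007] and from the standpoint of mechanism design [Shi et al. 2009]. Chakraborty and Das [2014] isolate it in a game with two voters, one of whom may stay out of the market. Their main result is a threshold. If the second voter is likely to trade, the first posts a fixed price that induces him to collude. If he is unlikely to trade, she posts her expectation of the outcome. Their 2014 paper gives no proofs, and the closest earlier work is its conference version [Chakraborty and Das 2016]. The argument there divides the first trader's payoff into four pieces and compares their maxima case by case, according to her belief and the scoring rule.[^1]

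We prove the threshold result without comparing these maxima. An optimal price is either the collusive price or a correct forecast, since any other price can be improved by moving it toward the expected outcome. The collusive price is best when the second voter is sure to trade, and the payoff from each fixed price is affine in the probability that he trades. The probabilities at which the collusive price is optimal therefore form an interval, and this is the theorem. The last step is the familiar fact that the beliefs under which an action is optimal form a convex set.

The proof is self-contained. It applies to every symmetric scoring rule generated by a differentiable, strictly convex function, including the logarithmic, quadratic and spherical rules, and it describes all perfect Bayesian equilibria. We then compute the threshold, extend the result to unequal voting weights, and show that symmetry cannot simply be dropped.

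## 2. MODEL

Alice and Bob hold private signals $s_A,s_B\in\{0,1\}$ with a commonly known joint distribution. Write $q_0=\Pr(s_B=0\mid s_A)$ for Alice's belief given her signal.

The market is run by a market scoring rule [Hanson 2007] and opens at price $1/2$. Alice moves the price to $p_A\in[0,1]$. With probability $\pi$, independently of the signals, Bob is absent. Otherwise he sees $p_A$ and moves the price to $p_B\in[0,1]$. The two then cast simultaneous votes $v_A,v_B\in\{0,1\}$, and the outcome is $v=(v_A+v_B)/2$. An absent Bob votes his signal. Traders maximize expected profit, which is $s(p_A,v)-s(1/2,v)$ for Alice and $s(p_B,v)-s(p_A,v)$ for Bob.

The scoring rule has the standard form for eliciting a mean [Savage 1971],
$$s(p,v)=f(p)+f'(p)(v-p),$$
where $f$ is continuous and strictly convex on $[0,1]$ and differentiable on $(0,1)$. Derivatives at the endpoints are one-sided.[^2] We assume that the rule is *symmetric*, meaning that $f(p)=f(1-p)$ after subtracting an affine function.

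Subtracting an affine function from $f$ changes no profit, so we normalize to
$$f(p)=f(1-p),\qquad f(1/2)=f'(1/2)=0 .$$
Alice's profit is now just $s(p_A,v)$. Also $s(1-p,1-v)=s(p,v)$, so the game is unchanged by the *reflection* that replaces every price, vote and signal $x$ by $1-x$, and $q_0$ by $1-q_0$.

Since $s$ is affine in $v$, the expected score of $p$ is $s(p,\mu)$, where $\mu$ is the mean outcome. We use one standard property.

> **(P)** For fixed $\mu$, moving $p$ toward $\mu$ without passing it strictly increases $s(p,\mu)$.

Indeed, if $p'\ne p$ lies weakly between $p$ and $\mu$, strict convexity gives
$$s(p',\mu)-s(p,\mu)=\big[f(p')-s(p,p')\big]+\big(f'(p')-f'(p)\big)(\mu-p')>0 .$$

## 3. EQUILIBRIUM ANALYSIS

By the mean value theorem there is a unique $p^H\in(1/2,1)$ with $f'(p^H)=2f(1)$. Put $p^L=1-p^H$. Table I lists three examples.

| | Logarithmic | Quadratic | Spherical |
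|---|---|---|---|
| $f$ before normalization | $p\ln p+(1-p)\ln(1-p)$ | $p^2$ | $\sqrt{p^2+(1-p)^2}$ |
| $p^H$ | $0.8$ | $0.75$ | $\approx0.7275$ |

Table I.

LEMMA 3.1. *After $p_A>1/2$, Alice votes $1$. If Bob trades, he sets $p_B=v$. He votes $1$ if $p_A<p^H$, votes $0$ if $p_A>p^H$, and is indifferent if $p_A=p^H$. The reflected statements hold after $p_A<1/2$.*

PROOF. Alice's profit has slope $f'(p_A)>0$ in $v$, so she votes $1$ whatever she believes. Bob thus chooses $v\in\{1/2,1\}$. By (P) his best price is $p_B=v$, which earns $f(v)-s(p_A,v)$. His gain from choosing $1$ over $1/2$ is $f(1)-f'(p_A)/2=\big(f'(p^H)-f'(p_A)\big)/2$. ∎

Let $U_\pi(p)$ be Alice's expected profit from price $p$ when ties are resolved as follows: Bob votes with her at $p^L$ and $p^H$, and she votes $1$ at $p=1/2$. By Lemma 3.1,
$$U_\pi(p)=\begin{cases}s(p,\mu_1),&1/2\le p\le p^H,\\ s(p,\mu_0),&p^H<p\le1,\end{cases}\qquad \mu_1=1-\frac{\pi q_0}{2},\quad \mu_0=\frac{1+\pi(1-q_0)}{2}.\tag{1}$$
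Here $\mu_b$ is the mean outcome when Alice votes $1$ and Bob votes $b$ whenever he trades, so $\mu_0\le\mu_1$. Reflection gives $U_\pi$ below $1/2$.

LEMMA 3.2. *Any choice of a maximizer of $U_\pi$ for each of Alice's signals extends to a perfect Bayesian equilibrium. Conversely, in every such equilibrium she posts a maximizer of $U_\pi$ and earns $\max U_\pi$.*

PROOF. Continue as in Lemma 3.1, resolving ties as above. After any trade of his own, let Bob vote $1$ exactly when $p_B>p_A$. This is optimal because his profit has slope $f'(p_B)-f'(p_A)$ in $v$. None of these choices depends on beliefs about signals, which proves the first claim.

In any equilibrium, Alice's expected profit from $p$ equals $U_\pi(p)$, except that it may be lower at $p^L$ and $p^H$. Prices just inside $(p^L,p^H)$ come arbitrarily close to $U_\pi(p^L)$ and $U_\pi(p^H)$. Her equilibrium profit is therefore $\sup U_\pi$, which proves the second claim. ∎

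**Main result.** *For every scoring rule as in Section 2, every signal distribution and every $\pi\in[0,1]$, a perfect Bayesian equilibrium exists. There is a cross-over probability $\pi_c\in(0,1]$, depending only on $f$ and $q_0$, such that every equilibrium has the following form.*

- ***High participation probability (HPP), $\pi<\pi_c$.*** *Alice posts $p^H$ if $q_0<1/2$ and $p^L$ if $q_0>1/2$. If Bob trades, he votes with her and moves the price to their common vote.*
- ***Low participation probability (LPP), $\pi>\pi_c$.*** *Alice posts the expected outcome, $p_A=\mathbb E[v\mid s_A,p_A]$, and $p_A\notin\{p^L,p^H\}$. This price is above $1/2$ if $q_0<1/2$ and below $1/2$ if $q_0>1/2$. If Bob trades, he sets $p_B=v$.*

*At $\pi=\pi_c$, any price she posts is of one of these two kinds. If $q_0=1/2$ or $\pi=0$, she is indifferent between a price and its reflection, and may use either.*

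PROOF. By Lemma 3.2 it suffices to find the maximizers of $U_\pi$, and by reflection we may assume $q_0\le1/2$.

*Step 1: Alice need only consider $p\ge1/2$.* The prices $p>1/2$ and $1-p$ earn the same when Bob trades. When he is absent, he votes with her with probability $1-q_0$ after $p$, and with probability $q_0$ after $1-p$. Hence
$$U_\pi(p)-U_\pi(1-p)=\pi\,(1/2-q_0)\,f'(p)\ge0,$$
with equality only if $q_0=1/2$ or $\pi=0$. From now on all prices lie in $[1/2,1]$.

*Step 2: an optimal price is $p^H$ or a correct forecast.* Apply (P) to (1), noting that $\mu_1>1/2$. The unique best price in $[1/2,p^H]$ is $\min(\mu_1,p^H)$. If $\mu_0>p^H$, the unique best price above $p^H$ is $\mu_0$. If $\mu_0\le p^H$, every price $p>p^H$ loses to $p^H$, because
$$s(p,\mu_0)<s(p^H,\mu_0)\le s(p^H,\mu_1).$$
So a maximizer exists. Any maximizer other than $p^H$ is either $\mu_1<p^H$ or $\mu_0>p^H$, and by (1) it equals the mean outcome that it induces.

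*Step 3: $p^H$ is optimal on an initial interval.* At $\pi=0$ we have $\mu_0<p^H<\mu_1$, and this persists for small $\pi$. By Step 2, $p^H$ is then the unique maximizer. Thus
$$\pi_c:=\sup\{\pi\in[0,1]: p^H\text{ maximizes }U_\pi\}>0 .$$
If $\pi>\pi_c$, then $p^H$ is not a maximizer, and Step 2 gives the LPP case.

If $\pi<\pi_c$, choose $\pi'>\pi$ at which $p^H$ is a maximizer. For each $p\ne p^H$, the difference $U_t(p^H)-U_t(p)$ is affine in $t$, positive at $t=0$ and nonnegative at $t=\pi'$. It is therefore positive at $t=\pi$, so Alice posts $p^H$.

Finally, whenever she posts $p^H$ she earns the full $U_\pi(p^H)$, by Lemma 3.2. So if Bob trades, he votes with her with probability one. His price is given by Lemma 3.1. ∎

The theorem is now proved. The following subsections record some consequences.

### 3.1 Location of the cross-over

Assume $q_0\le1/2$; the other half follows by reflection. As $\pi$ grows from $0$ to $1$, $\mu_0$ rises from $1/2$ to $m=1-q_0/2$, and $\mu_1$ falls from $1$ to $m$.

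*If $q_0\ge2p^L$, then $\pi_c=2p^L/q_0$ and the LPP price is $\mu_1$.* Here $\mu_0\le m\le p^H$, so the optimum is $\min(\mu_1,p^H)$ by Step 2.

*If $q_0<2p^L$, then $\pi_c$ is the unique root in $(0,1)$ of $f(\mu_0)=s(p^H,\mu_1)$, and the LPP price is $\mu_0$.* Here $\mu_1\ge m>p^H$, so only $p^H$ and $\mu_0$ can be optimal. The difference $f(\mu_0)-s(p^H,\mu_1)$ is continuous and strictly increasing in $\pi$, negative at $0$, and positive at $1$. Where it is negative, $p^H$ wins. Where it is positive, $f(\mu_0)>f(p^H)$, so $\mu_0>p^H$ and $\mu_0$ wins.

In particular, $\pi_c<1$ unless $q_0=2p^L$. For the quadratic rule the equation is $(1-q_0)^2\pi^2+q_0\pi=3/4$. At $q_0=1/4$ this gives $\pi_c\approx0.9537$, the value reported by Chakraborty and Das [2014]. For the logarithmic rule $2p^L=0.4$, so both cases occur on intervals of beliefs. This accounts for the different shape of their logarithmic curve.

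### 3.2 What the actions reveal

An HPP price depends on $q_0$ only through its side of $1/2$. An LPP price is $\mu_0$, $\mu_1$ or one of their reflections, and its position relative to $p^L$, $1/2$ and $p^H$ shows which. For $\pi>0$, each of these four expressions is a nonconstant affine function of $q_0$. An LPP price therefore reveals $q_0$, and it reveals Alice's signal whenever her two signals give different values of $q_0$. In both regimes, the vote of a Bob who trades is determined by $p_A$ alone.

### 3.3 Role of the assumptions

*Equal weights are not needed.* Let $v=\alpha v_A+(1-\alpha)v_B$ with $0<\alpha<1$, and define $p^H$ by
$$f'(p^H)=\frac{f(1)-f(\alpha)}{1-\alpha}.$$
The right side is positive, so the mean value theorem gives $\max(\alpha,1/2)<p^H<1$. In Lemma 3.1, Bob now chooses $v\in\{\alpha,1\}$, and his gain from choosing $1$ is $(1-\alpha)\big(f'(p^H)-f'(p_A)\big)$. The means become
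$$\mu_1=1-(1-\alpha)\pi q_0,\qquad \mu_0=\alpha+(1-\alpha)\pi(1-q_0).$$
The difference in Step 1 becomes $\pi(1-\alpha)(1-2q_0)f'(p)$. Steps 2 and 3 use only that the means are affine in $\pi$, that $\mu_0\le\mu_1$, that $\mu_1>1/2$, and that $\mu_0<p^H<\mu_1$ at $\pi=0$. All of these still hold for $q_0\le1/2$. The main result thus holds for every $\alpha$, with $\pi_c$ depending on $\alpha$ as well.

*Symmetry cannot simply be dropped.* With equal weights, take $f(p)=(p-1/2)^2$ below $1/2$ and $f(p)=2(p-1/2)^2$ above it. The computation in Lemma 3.1 gives thresholds $1/4$ and $3/4$. A price $p\le1/2$ earns Alice at most $f(0)=1/4$, while prices just below $3/4$ earn nearly $3/8-\pi q_0/2$. For $\pi<1/4$ she therefore raises the price even when $q_0>1/2$.

[^1]: We describe the 2016 argument from memory and have not compared it with ours line by line; we know of no other proof. The model, the theorem, the content of Lemma 3.1, the observations in Section 3.2 and the suggestion of unequal weights come from the 2014 paper. As we recall, the 2016 version also has the symmetry condition (with an additional assumption on $f''$), the formula for $p^H$, the means in (1) and the cross-over values of Section 3.1. Our contribution is the proof, together with Section 3.3.

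[^2]: For rules such as the logarithmic one, the endpoint derivatives are infinite. We then treat $f'(1)=-f'(0)$ as a formal constant larger than every real number. Thus $s(1,1)=f(1)$, and infinite payoffs are ranked first by the coefficient of this constant. The convention defines rational play after a trade to $0$ or $1$, and the arguments below are valid under it.
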